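# How Many Effects Must a Common Cause Have?

Claude

*Autonomous unpublished manuscript*

When two variables depend on each other, something is or causes both. In "The Underdeterministic Framework," Wysocki proves this for models whose equations say what may happen without saying how likely it is. His notion of cause is demanding: being an ancestor isn't enough, for a cause must change its effect's possible values. He stops at two effects. When do the possible outcomes force a common cause of three variables, or of $n$?

I answer this question for acyclic models with finitely many variables, some of which may be hidden. After reviewing earlier work (§1), I give a case where three variables must have a common ancestor but needn't have a common cause (§2). Then comes an exact criterion, valid for arbitrary ranges (§3). A set of outcomes can be produced with no variable being or causing more than $k$ observed variables iff it can be built from single outcomes in finitely many stages, each uniting sets whose projections agree on all but $k$ variables. For fixed $2\le k<n$ and finite sets, the number of hidden variables this takes is, in the worst case, linear in the number of outcomes (§4).

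A parallel criterion holds for probabilistic models whose observed variables have finite ranges (§5). Yet the two criteria can diverge maximally. For every $n\ge3$, there is a finite set of outcomes that an underdeterministic model produces with at most two observed effects per variable. Every probabilistic model that gives positive probability to exactly these outcomes has a variable that is or causes all $n$. The longer arguments are collected in §7.

## 1 Motivation

Extensions of Reichenbach's principle to many variables concern ancestors. Steudel and Ay (2015, theorem 10) show that if the Shannon entropies of $n$ discrete variables satisfy

$$\sum_i H(X_i)>k\,H(X_1,\dots,X_n),\tag{1}$$

then more than $k$ of the variables share an ancestor in every Bayesian network containing them. They note that the condition is sufficient but not necessary. The inflation technique (Wolfe, Spekkens, & Fritz, 2019) supplies further tests, and Fraser (2020) tests diagrams against the set of possible outcomes alone.

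An ancestor, though, may make no difference to its descendant. Wysocki gives an example in his footnote 8. Vilasini and Colbeck (2022) study the gap in general, including variables that affect a group without affecting any of its members. So the results above don't settle whether there is a variable you could manipulate to influence each of many effects.

Wysocki's theorem (his §7.5) settles this for two effects. His proof freezes variables in topological order until it meets a common cause. I borrow that idea and show that, suitably extended, it finds every common cause that the observed possibilities force. I know of no earlier characterization for this notion of cause.

## 2 Models

A *model* has finitely many variables, listed in topological order. Each variable's equation maps its parents' values to a nonempty set of values. A *solution* is an assignment that satisfies all the equations. To *freeze* a variable is to replace its equation with a single value.

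The variables $X_1,\dots,X_n$, $n\ge2$, are *observed*, and any others are *hidden*. An *event* is a nonempty set of assignments to the observed variables. A model *realizes* the event $R$ if $R$ is the projection of its solutions onto these variables. Observed variables may have children, and ranges may be infinite.

A *switch* on $Z$ consists of two values $z,z'$ of $Z$ and a contingency, which freezes some other variables. The switch *moves* $X_i$ if, under the contingency, freezing $Z$ at $z$ and at $z'$ leaves $X_i$ with different sets of possible values. On Wysocki's definition, $Z$ *causes* $X_i$ iff some switch on $Z$ moves $X_i$. I'll use two measures of influence:

- The *scope of a switch* is the set of $i$ such that the switch moves $X_i$.
- The *scope of a variable* is the set of $i$ such that the variable is or causes $X_i$.

The second measure lets different effects appear under different contingencies. Both count only individual observed variables.

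Consider a dealer who hands one card to each of three players in turn but may stop at any moment. If $X_i$ counts the $i$th player's cards, the possible outcomes are

$$000,\quad100,\quad110,\quad111.\tag{2}$$

Suppose a model realizes (2) and only its exogenous equations return multiple values. Then some variable has scope $\{1,2,3\}$. For otherwise, sort the exogenous variables into three groups, so that no variable in group $i$ has $i$ in its scope. Go from a solution with outcome $000$ to one with outcome $111$, changing one exogenous variable at a time, group by group. While group 1 changes, $X_1$ stays 0, and hence so does $X_2$. While group 2 changes, $X_2$ stays 0, and hence so does $X_3$. While group 3 changes, $X_3$ stays 0. So you never reach $111$.

The same argument, familiar from work on network correlations, shows that in *any* model realizing (2), some variable is or is an ancestor of each of the three. Instead of exogenous values, vary for each equation a function selecting one of the values it returns. Only the selections for $X_i$ and its ancestors matter to $X_i$.

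Still, there needn't be a common cause. Take hidden variables $U$, $V=(V_1,V_2)$, and $W=(W_2,W_3)$, where $U$ ranges over $\{0,*\}$ and the other two over pairs from $\{0,1,*\}$:

$$
\begin{aligned}
U&\leftarrow 0,\ *\\
V&\leftarrow (0,0),(1,0),(1,1)\ \text{ if }U=0;\qquad (1,*)\ \text{ otherwise}\\
W&\leftarrow (0,0),(1,0),(1,1)\ \text{ if }V_2=U=*;\qquad (V_2,U)\ \text{ otherwise}\\
X_1&\leftarrow V_1,\qquad X_2\leftarrow W_2,\qquad X_3\leftarrow W_3.
\end{aligned}\tag{3}
$$

In the last line, read $*$ as "0 or 1." If $U=0$, the outcomes are $000,100,110$. If $U=*$, they are $100,110,111$. So the model realizes (2).

Unless $W$ or $X_2$ is frozen, $X_2$ may take just the values that $V_2$ allows. An unfrozen $V$ allows both values, whatever $U$ is. Hence, $U$ doesn't cause $X_2$. Similarly, unless $W$ or $X_3$ is frozen, $X_3$ may take just the values that $U$ allows, so $V$ doesn't cause $X_3$. And $W$ isn't even an ancestor of $X_1$. No variable causes all three.

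## 3 Assembly

A *box* is an $n$-tuple of nonempty sets of values, one set per observed variable. Boxes correspond to Wysocki's simple events. The *hull* of an event $S$ is the box

$$\operatorname{hull}(S)=(S[X_1],\dots,S[X_n]),$$

which lists each variable's values in $S$. The hull of a union is the coordinatewise union of the hulls.

A *pattern* $\Delta$ is a family of subsets of $\{1,\dots,n\}$ that contains all singletons and is closed under subsets. Think of it as the list of permitted scopes. $\Delta_k$ denotes the pattern of all sets with at most $k$ elements.

Relative to a pattern, singleton events are *assembled in 0 stages*. An event is *assembled in $t+1$ stages* if it is the union of a nonempty family of events such that

1. each member is assembled in $t$ stages, and
2. for some $D\in\Delta$, the members' hulls all agree outside $D$.

The family may be infinite. It may also have just one member, so what is assembled in $t$ stages is also assembled in $t+1$. An event is *$\Delta$-assemblable* if it is assembled in some finite number of stages.

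**The assembly theorem.** *For any event $R$ and pattern $\Delta$, the following are equivalent:*

*(a) some model realizes $R$ with every variable's scope in $\Delta$;*

*(b) some model realizes $R$ with every switch's scope in $\Delta$;*

*(c) $R$ is $\Delta$-assemblable.*

The proof is in §§7.1–7.2. If $R$ isn't $\Delta_k$-assemblable, then every model realizing it has a single switch that moves more than $k$ observed variables. If $R$ is $\Delta_k$-assemblable, then in some model realizing it, no variable is or causes more than $k$ of them, even counting all contingencies together. So no stronger principle can be based on the observed possibilities alone. For finite $R$, you can check the criterion by generating the assemblable subsets of $R$.

Wysocki's theorem is the case $n=2$, $k=1$. If product sets agree on all factors but one, their union is a product set. Hence, $\Delta_1$-assemblable events are products, and any two dependent variables are moved by a common switch.

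For another illustration, forbid the dealer to stop after the second card, leaving $\{000,100,111\}$. The proper subsets that are $\Delta_2$-assemblable are the singletons, $\{000,100\}$, and $\{100,111\}$. No collection of these both covers the event and agrees on a coordinate. Removing one possibility from (2) has therefore forced a switch that moves all three variables.

## 4 Size

Let the dealer go around a table of $n$ players, giving each at most $q-1$ cards, where $q\ge2$. The possible outcomes form the *staircase*

$$L(n,q)=\{x\in\{0,\dots,q-1\}^n:\ x_1\ge x_2\ge\dots\ge x_n\ge x_1-1\}.\tag{4}$$

It has exactly one outcome for each total from $0$ to $n(q-1)$.

Staircases are $\Delta_2$-assemblable. For $a<b$, the segment with totals $a,\dots,b$ is the union of the segments $a,\dots,b-1$ and $a+1,\dots,b$. Their hulls can differ only for the players who receive card $a+1$ and card $b$. Induction on $b-a$ does the rest.

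So pairwise causes suffice for any staircase. But a long staircase needs many of them.

**The size theorem.** *If $R$ is finite and $\Delta$-assemblable, and $\Delta$ has $m$ maximal members, then a model as in (a) exists with at most $m|R|$ hidden variables, all with finite ranges. Conversely, let $R=L(n,q)$ and $k<n$. Any model that realizes $R$, and in which no switch moves more than $k$ observed variables, has at least $(|R|-1)/2k$ variables in all.*

The proof is in §7.3. The lower bound holds however large the hidden ranges are. Thus, even for three observed variables, no fixed number of hidden variables suffices to avoid a common cause of all three whenever it is avoidable.

## 5 Probabilistic causes

In a *probabilistic model*, each equation returns a distribution, depending measurably on the parents' values. I assume that the observed variables have finite ranges. Hidden variables may range over any measurable spaces. A switch now *moves* $X_i$ if it changes $X_i$'s distribution, and scopes are defined as before.

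The *$\Delta$-assemblable distributions* over the observed variables form the smallest class such that

1. it contains all point masses, and
2. it contains $\lambda P'+(1-\lambda)P''$, $0<\lambda<1$, whenever it contains $P'$ and $P''$ and their one-variable marginals agree outside some $D\in\Delta$.

Decompositions of this kind occur in the splitting method of survey sampling (Deville & Tillé, 1998). They also resemble the bi-martingales of Aumann and Hart (1986).

**The probabilistic assembly theorem.** *For any distribution $P$ over observed variables with finite ranges and any pattern $\Delta$, the following are equivalent:*

*(a) some probabilistic model produces $P$ with every variable's scope in $\Delta$;*

*(b) some probabilistic model produces $P$ with every switch's scope in $\Delta$;*

*(c) $P$ is $\Delta$-assemblable.*

The proof is in §7.4, where I also derive a corollary. For finite observed ranges, (1) entails that a single switch moves more than $k$ variables. Steudel and Ay's common ancestor can thus be taken to be a common cause.

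Equal marginals have equal supports, so the support of a $\Delta$-assemblable distribution is a $\Delta$-assemblable event. You might expect a converse: that any finite assemblable event supports some assemblable distribution, since you are free to choose the probabilities. The converse fails as badly as it could.

**The separation theorem.** *For every $n\ge3$, there is a finite event $R$ over $n$ observed variables such that:*

1. *some underdeterministic model with finite ranges realizes $R$, and none of its variables is or causes more than two observed variables;*
2. *every probabilistic model whose observed distribution has support exactly $R$ has a switch that moves all $n$ observed variables.*

The event is the union of two staircases that use the same values in different orders. Their hulls coincide, so an underdeterministic variable can choose between them without changing any observed variable's possible values. A probabilistic variable has a harder task, as it must leave a whole marginal distribution unchanged. But an assemblable distribution on a staircase is concentrated on a few neighboring values, and the two staircases disagree about which values are neighbors. In §7.5, I turn this into a proof that also excludes every other way of dividing the event.

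## 6 Conclusion

The observed possibilities force a common cause of more than $k$ variables exactly when they cannot be assembled $k$ variables at a time. That marks the limit of Wysocki's principle for single-variable effects in finite acyclic models. The limit differs from the one for ancestors, as the dealer shows. It differs from the probabilistic one too: the assumption that the possible outcomes have positive probabilities, no matter which, can raise the number of effects that some cause must have from two to $n$.

## 7 Proofs

### 7.1 Prerequisites

Fix $\Delta$. For boxes $B$ and $K$, let $d(B,K)$ be the set of coordinates where they differ. Call the boxes *close* if $d(B,K)\in\Delta$.

**The merging lemma.** *If the members of a nonempty family $\mathcal F$ are assembled in $t$ stages and have pairwise close hulls, then $\bigcup\mathcal F$ is assembled in $t+n!$ stages.*

The difficulty is that different pairs may differ on different members of $\Delta$, and that $\mathcal F$ may be infinite. I first reduce the family to boundedly many events, by branching on coordinates as in proofs of the sunflower lemma (Erdős & Rado, 1960).

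Let $\mathcal K$ be the set of boxes close to the hull of every member of $\mathcal F$. It contains those hulls themselves. For nonempty $\mathcal A\subseteq\mathcal F$, let $N(\mathcal A)$ be the set of coordinates where the hulls of $\mathcal A$'s members don't all agree, and put

$$d(\mathcal A,K)=\bigcup_{S\in\mathcal A}d(\operatorname{hull}(S),K).$$

Call $\mathcal A$ *settled* if $d(\mathcal A,K)\in\Delta$ for every $K\in\mathcal K$.

First, every $\mathcal A$ is covered by at most $|N(\mathcal A)|!$ settled subfamilies. The proof is by induction on $|N(\mathcal A)|$. If $N(\mathcal A)$ is empty, $\mathcal A$ is settled. Suppose that $\mathcal A$ is unsettled, as witnessed by $K$. For each $S\in\mathcal A$, the set $d(\operatorname{hull}(S),K)$ is in $\Delta$ and so is a proper subset of $d(\mathcal A,K)$. Hence, at some coordinate $i$, the hull of $S$ agrees with $K$ while another member's hull doesn't. This $i$ is in $N(\mathcal A)$. Therefore, $\mathcal A$ is covered by the subfamilies

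$$\mathcal A_i=\{S\in\mathcal A:S[X_i]=K_i\},\qquad i\in N(\mathcal A).$$

Each nonempty one has $N(\mathcal A_i)\subseteq N(\mathcal A)\setminus\{i\}$, which completes the induction.

Second, cover $\mathcal F$ by $p\le n!$ settled subfamilies, and let $U_1,\dots,U_p$ be their unions. If $\mathcal A$ is settled and $S\in\mathcal A$, then $N(\mathcal A)=d(\mathcal A,\operatorname{hull}(S))\in\Delta$. So each $U_a$ is assembled in $t+1$ stages. Moreover,

$$d\big(\operatorname{hull}(\textstyle\bigcup\mathcal A),K\big)\subseteq d(\mathcal A,K)\in\Delta\qquad\text{for all }K\in\mathcal K.\tag{5}$$

Letting $K$ run through the hulls of $\mathcal F$'s members shows that $\operatorname{hull}(U_a)\in\mathcal K$ for every $a$. A second use of (5) then shows that the hulls of $U_1,\dots,U_p$ are pairwise close.

Third, write $U_I=\bigcup_{a\in I}U_a$. For distinct $a,b\in I$,

$$U_I=U_{I\setminus\{a\}}\cup U_{I\setminus\{b\}}.$$

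The hulls of the two parts agree wherever the hulls of $U_a$ and $U_b$ do. By induction on $|I|$, the event $U_I$ is assembled in $t+|I|$ stages. Take $I=\{1,\dots,p\}$. ∎

### 7.2 The assembly theorem

**(a) entails (b).** The scope of a switch on $Z$ is included in the scope of $Z$.

**(b) entails (c).** Let the model have $N$ variables. For a solution $h$ to the first $s$ equations, let $R_h$ be the set of observed outcomes of the solutions extending $h$. It is nonempty because equations return nonempty sets. Since the order is topological, $R_h$ is also the event realized after freezing the first $s$ variables at $h$.

If $s=N$, then $R_h$ is a singleton. If $s<N$, let $Z$ be the next variable. Then

$$R_h=\bigcup_z R_{h,z},\tag{6}$$

where $z$ runs through the values that $Z$'s equation returns given $h$. The hulls of $R_{h,z}$ and $R_{h,z'}$ differ exactly on the scope of the switch between $z$ and $z'$ under the contingency $h$. By (b), they are close. By the merging lemma and backward induction, $R_h$ is assembled in $(N-s)\,n!$ stages. For $s=0$, this event is $R$.

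**(c) entails (a).** The idea is to keep a box of values still available and let hidden variables narrow it in turn. Each hidden variable may consult the whole box, but it rewrites only the coordinates in one member of $\Delta$. Its options together always cover each coordinate of the box it received.

*The construction.* Let $R$ be assembled in $t$ stages, and let $\Delta$ have $m$ maximal members. Put $T=m(t+1)$. Let $E_1,\dots,E_T$ run through the maximal members $t+1$ times, and call each run a *round*. All boxes below are included, coordinatewise, in $\operatorname{hull}(R)$.

Define families of boxes by backward recursion. $\mathcal B_T$ consists of the hulls of the singletons $\{r\}$, $r\in R$. Given $\mathcal B_s$, put

$$O_s(B)=\{B'\in\mathcal B_s:\ B'\subseteq B\text{ and }B'\text{ agrees with }B\text{ outside }E_s\}.$$

Let $\mathcal B_{s-1}$ consist of the boxes $B$ such that $O_s(B)$ is nonempty and has coordinatewise union $B$. If $B\in\mathcal B_s$, then $B\in O_s(B)$. Hence $\mathcal B_s\subseteq\mathcal B_{s-1}$.

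The hidden variables are $G_1,\dots,G_T$. A value of $G_s$ specifies, for each $i\in E_s$, a nonempty subset of $R[X_i]$, its *$i$-entry*. Any values of $G_1,\dots,G_s$ determine a *current box* $B^s$: start with $B^0=\operatorname{hull}(R)$, and let each variable in turn overwrite the coordinates for which it has entries. The equations are

$$
G_s\leftarrow\begin{cases}\{B'|_{E_s}:B'\in O_s(B^{s-1})\}&\text{if }B^{s-1}\in\mathcal B_{s-1},\\[2pt] \{B^{s-1}|_{E_s}\}&\text{otherwise,}\end{cases}
\qquad X_i\leftarrow B^T_i.\tag{7}
$$

Omit any argument that never makes a difference to an equation.

*The model realizes $R$.* I claim that

$$\text{if }S\subseteq R\text{ is assembled in }j\le t\text{ stages, then }\operatorname{hull}(S)\in\mathcal B_{T-jm}.\tag{8}$$

This is clear for $j=0$. For $j>0$, write $S$ as a union of events assembled in $j-1$ stages whose hulls agree outside $D\in\Delta$. Choose $s$ with $T-jm<s\le T-(j-1)m$ and $D\subseteq E_s$. By induction, these hulls are in $\mathcal B_{T-(j-1)m}\subseteq\mathcal B_s$. So they are in $O_s(\operatorname{hull}(S))$, and their coordinatewise union is $\operatorname{hull}(S)$. Hence $\operatorname{hull}(S)\in\mathcal B_{s-1}\subseteq\mathcal B_{T-jm}$.

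By (8), $B^0\in\mathcal B_0$. By (7), every solution then has $B^s\in\mathcal B_s$ for all $s$. So its outcome is in $R$.

Conversely, take $r\in R$. The assembly of $R$ provides a chain

$$R=S_t\supseteq S_{t-1}\supseteq\dots\supseteq S_0=\{r\},$$

where $S_j$ is assembled in $j$ stages and consecutive hulls are close. Consider round $\ell\le t$, and put $j=t-\ell+1$. By (8), the hulls of $S_j$ and $S_{j-1}$ both belong to $\mathcal B_s$ for all $s\le\ell m$. During this round, the hidden variables may therefore keep the box $\operatorname{hull}(S_j)$ until $E_s$ covers its difference from $\operatorname{hull}(S_{j-1})$, change to the latter box, and keep that one. In the last round, they may keep $\operatorname{hull}(\{r\})$. So $r$ is the outcome of a solution.

*Scopes are in $\Delta$.* Both clauses of (7) have the following property. Whatever values the earlier variables take, and for each $i\in E_s$, the union of the $i$-entries of $G_s$'s possible values is $B^{s-1}_i$.

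Now freeze any variables other than $X_i$ at any values. Let $A_s$ be the union of $B^s_i$ over all solutions to the first $s$ equations of the resulting model. Then $A_0=R[X_i]$. If $G_s$ is frozen and $i\in E_s$, then $A_s$ is its frozen $i$-entry. In every other case, $A_s=A_{s-1}$.

The set of $X_i$'s possible values is $A_T$. It is therefore the $i$-entry of the last frozen $G_s$ with $i\in E_s$, or $R[X_i]$ if there is none. So no switch on $G_s$ moves $X_i$ unless $i\in E_s$. The observed variables have no children, so their scopes are singletons. ∎

### 7.3 The size theorem

A finite assemblable event $S$ is assembled in $|S|-1$ stages. To see this, take the first stage at which $S$ appears. Unless $S$ is a singleton, the events united at that stage are proper subsets of $S$, and induction on $|S|$ applies. The construction in §7.2 thus uses at most $m|R|$ hidden variables, and their ranges are finite.

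For the lower bound, define the *span* of a subset of the staircase as its largest total minus its smallest total. The staircase is linearly ordered by coordinatewise comparison. So the hull of a subset determines the subset's least and greatest outcomes, coordinate by coordinate.

By assumption, the hulls of any two events united in (6) differ in at most $k$ coordinates. Hence, so do their least outcomes. Outcomes whose totals differ by $e$ differ in $\min(e,n)$ coordinates. As $k<n$, the smallest totals of the two events differ by at most $k$. The same goes for their largest totals.

It follows that the span of every $R_{h,z}$ is at least the span of $R_h$ minus $2k$. The span starts at $|R|-1$ and is 0 after $N$ variables. So $2kN\ge|R|-1$. ∎

### 7.4 The probabilistic assembly theorem

As before, (a) entails (b).

**(b) entails (c).** Call two distributions close if their marginals agree outside a member of $\Delta$.

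First, any finite mixture $P=\sum_c\lambda_cP_c$ of pairwise close assemblable distributions is assemblable. Use induction on the number of positive weights, with the pivotal step of Deville and Tillé (1998). If $\lambda_1,\lambda_2>0$, let $Q_1$ result from transferring the weight of $P_2$ to $P_1$, and $Q_2$ from the opposite transfer. Both are assemblable by induction, and

$$P=\frac{\lambda_1Q_1+\lambda_2Q_2}{\lambda_1+\lambda_2},\qquad Q_1-Q_2=(\lambda_1+\lambda_2)(P_1-P_2).$$

The second identity shows that $Q_1$ and $Q_2$ are close.

Now let $P_h$ be the observed distribution after freezing the first $s$ variables at any assignment $h$. If all variables are frozen, $P_h$ is a point mass. Otherwise, $P_h$ is the average of the $P_{h,z}$ under the next variable's distribution given $h$. The mean of a bounded random vector with values in a set $A\subseteq\mathbb R^d$ lies in the convex hull of $A$ (Rubin & Wesler, 1958). So $P_h$ is a finite mixture of some of the $P_{h,z}$, and these are pairwise close by (b). Backward induction on $s$ gives (c).

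**(c) entails (a).** An assembly of $P$ is a finite binary tree. Its root carries $P$, its leaves carry point masses, and each internal node $w$ carries a mixture $P_w$ of its children's distributions. Let $E_w\in\Delta$ be the set of coordinates where the children's marginals differ.

Introduce a hidden variable $G_w$ for each internal node, ordering parents before children. A value of $G_w$ consists of a pointer, which names one child of $w$ or none, and an $i$-entry for each $i\in E_w$. An $i$-entry is one of the finitely many marginals of $X_i$ that occur in the tree. The *current entries* start as the marginals of $P$ and are overwritten as in §7.2.

Call $G_w$ *live* if two conditions hold: $w$ is the root or is named by the pointer of its parent's variable, and all $n$ current entries are the marginals of $P_w$. A live $G_w$ picks a child according to the mixing weights, points to it, and writes that child's marginals on $E_w$. Any other $G_w$ points nowhere and copies the current entries on $E_w$. Finally, each $X_i$ is drawn from the last current $i$-entry.

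Without interventions, the live variables trace a branch to a leaf with the probabilities given by the tree. So the model produces $P$.

For any values of the earlier variables, an unfrozen $G_w$ writes entries whose expectations are the current entries. Hence, under any contingency, an unfrozen $X_i$ is distributed according to the $i$-entry of the last frozen $G_w$ with $i\in E_w$. If there is none, it has its marginal under $P$. So the scope of $G_w$ is included in $E_w$, and the observed variables have singleton scopes. ∎

**The entropy corollary.** Every $\Delta_k$-assemblable distribution satisfies $\sum_iH(X_i)\le kH(X)$, where $X=(X_1,\dots,X_n)$. Point masses do. For a mixture of two close distributions that do, let $C$ indicate the component. The mutual information $I(X_i;C)$ is zero for all but at most $k$ indices and never exceeds $I(X;C)$. Thus,

$$\sum_iH(X_i)=\sum_iH(X_i\mid C)+\sum_iI(X_i;C)\le kH(X\mid C)+kI(X;C)=kH(X).$$

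So (1) rules out (c), and therefore (b), for $\Delta_k$. ∎

### 7.5 The separation theorem

**The event.** Put $\alpha=4n+1$ and $\beta_i=5\alpha2^i$, and choose a prime $q>20\alpha2^n$. Identify $0,\dots,q-1$ with the residues modulo $q$. Let

$$R_0=L(n,q),\qquad R_1=\{(\alpha y_1+\beta_1,\dots,\alpha y_n+\beta_n):y\in R_0\},\qquad R=R_0\cup R_1.$$

$R_1$ results from $R_0$ by permuting each variable's values. So both are $\Delta_2$-assemblable (§4), and both have the full box as their hull. Hence, $R$ is $\Delta_2$-assemblable, and the first claim follows from the assembly and size theorems.

For the second claim, it suffices by §7.4 to show that no $\Delta_{n-1}$-assemblable distribution has support $R$. From here on, "assemblable" refers to $\Delta_{n-1}$: the two components of each mixture share at least one marginal.

Two arithmetic facts will be needed. Both hold because $q$ is large enough to turn the congruences into equalities.

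- **(A)** If $|d|,|d'|\le4n$ and $d\equiv\alpha d'\pmod q$, then $d=d'=0$.
- **(B)** If $M$ is a multiple of $5\alpha$, $|M|\le10\alpha2^n$, and $M\equiv e\pmod q$ with $|e|\le4\alpha$, then $M=0$.

**Distributions on one staircase.** Every assemblable $P$ satisfies, for all sets of values $A_1,\dots,A_n$,

$$P(X_i\in A_i\text{ for all }i)\le\prod_iP(X_i\in A_i)^{1/(n-1)}.\tag{9}$$

This has the form of Finner's (1992) inequality, but it needs its own proof here because the ancestors are unrestricted. Point masses satisfy it. Along a segment joining two distributions with a common marginal, the left side is affine. The right side is a constant times the geometric mean of $n-1$ nonnegative affine functions, so it is concave. Mixing therefore preserves (9).

Suppose that $P$ is assemblable and supported within $R_0$. Fix $j$, treat values as integers, and put $\rho=n/(n-1)$. For any integer $v$, consider the $n$ conditions

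$$X_i\ge v+1\quad(i<j),\qquad X_i\ge v\quad(i\ge j).$$

By (4), each of them follows from $X_j\ge v+1$, and each implies $X_j\ge v$. Applying (9) gives the first inequality below. The second comes in the same way from the conditions $X_i\le v$ for $i\le j$ and $X_i\le v-1$ for $i>j$.

$$P(X_j\ge v+1)\le P(X_j\ge v)^\rho,\qquad P(X_j\le v-1)\le P(X_j\le v)^\rho.\tag{10}$$

If $P(X_j=v)=0$, the first inequality forces $P(X_j\ge v)$ to be 0 or 1. So *the support of $X_j$ is an interval*.

Next, let $c$ be a median of $X_j$, so that $P(X_j>c)$ and $P(X_j<c)$ are at most $1/2$. Since $\rho^{2n}\ge4$, iterating (10) gives

$$P(|X_j-c|>2n)\le P(X_j>c)^4+P(X_j<c)^4\le\tfrac18P(X_j\ne c).\tag{11}$$

Permuting each variable's values preserves assemblability. So both conclusions hold for assemblable distributions supported within $R_1$, in the permuted order, where consecutive values differ by $\alpha$ modulo $q$.

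**Distributions on different staircases.** Suppose that an assemblable distribution within $R_0$ and one within $R_1$ give $X_j$ the same marginal $\mu$. I claim that $\mu$ is a point mass.

Let $c_0$ and $c_1$ be medians of $\mu$ in the two orders. Working modulo $q$, put

$$I=c_0+\{-2n,\dots,2n\},\qquad J=c_1+\alpha\{-2n,\dots,2n\}.$$

By (11), the mass outside $I$ is at most $(1-\mu(c_0))/8$, and the mass outside $J$ is at most $(1-\mu(c_1))/8$. So $\mu(I\cap J)\ge3/4$. By (A), $I\cap J$ has at most one element. Call it $c$. A value with mass above $1/2$ is the only median in any order, so $c=c_0=c_1$. The two bounds now give $1-\mu(c)\le(1-\mu(c))/4$. Hence $\mu(c)=1$.

**Slices.** A *slice* is the set of outcomes with $X_i=v$, for some $i$ and $v$. The coordinates of a staircase outcome differ by at most 1. So for $j\ne i$, the outcomes of $R_0$ and of $R_1$ in this slice have their $j$th coordinates in

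$$C_0=v+\{-1,0,1\}\qquad\text{and}\qquad C_1=v+\beta_j-\beta_i+\alpha\{-1,0,1\},$$

respectively. Differences within either set are congruent to integers of absolute value at most $2\alpha$. An element of $C_1$ minus an element of $C_0$ is congruent to $\beta_j-\beta_i+e$ for some $|e|\le2\alpha$. By (B), such a difference is never $0$, $\pm1$, or $\pm\alpha$ modulo $q$. In particular, $C_0$ and $C_1$ are disjoint, and therefore so are $R_0$ and $R_1$.

**The induction.** Call a distribution supported within $R$ *pure* if it is supported within $R_0$ or within $R_1$, and *mixed* otherwise. I claim that *every mixed assemblable distribution is supported within a slice*. This will finish the proof, since a distribution with support $R$ is mixed and $R$ lies in no slice.

The proof is by induction on the assembly. Point masses are pure. Let a mixed $P$ be a mixture of assemblable $P'$ and $P''$ that give $X_j$ the same marginal $\mu$. Both weights are positive, so both components are supported within $R$ and the inductive hypothesis applies to them. If $\mu$ is a point mass, $P$ lies in a slice. Assume that it isn't.

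The components can't both be pure. If they lay within the same staircase, $P$ would be pure. If they lay within different ones, $\mu$ would be a point mass. So say that $P'$ is mixed. By induction, it lies in a slice $X_i=v$, and $i\ne j$ because $\mu$ isn't a point mass. Hence, the support of $\mu$ lies in $C_0\cup C_1$ and meets both sets.

If $P''$ were pure, the support of $\mu$ would be an interval in one of the two orders. Some element of $C_0$ and some element of $C_1$ would then differ by $\pm1$ or $\pm\alpha$, which is impossible. So $P''$ is mixed too. By induction, it lies in a slice $X_{i'}=v'$, again with $i'\ne j$. Let $C_0'$ and $C_1'$ be the corresponding sets for this slice. The support of $\mu$ contains some $u\in C_0'$ and some $w\in C_1'$.

Both $u$ and $w$ also lie in $C_0\cup C_1$. Put $\varepsilon=1$ if $u\in C_0$ and $w\in C_1$. Put $\varepsilon=-1$ in the reverse case, and $\varepsilon=0$ otherwise. Computing $w-u$ from each slice gives

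$$\beta_j-\beta_{i'}+e'\equiv\varepsilon(\beta_j-\beta_i)+e\pmod q,\qquad |e|,|e'|\le2\alpha.$$

By (B),

$$2^j-2^{i'}=\varepsilon(2^j-2^i).$$

If $\varepsilon=0$, then $i'=j$. If $\varepsilon=-1$, then $2^i+2^{i'}=2^{j+1}$, so $i=i'=j$. Both cases are excluded. Hence $\varepsilon=1$ and $i'=i$.

Now $u\in C_0\cap C_0'$ gives $v'-v\equiv d$ with $|d|\le2$. Likewise, $w\in C_1\cap C_1'$ gives $v'-v\equiv\alpha d'$ with $|d'|\le2$. By (A), $v'=v$. So $P'$ and $P''$ lie in the same slice, and so does $P$. ∎

## References

Aumann, R. J., & Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54.

Deville, J.-C., & Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.

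Fraser, T. C. (2020). A combinatorial solution to causal compatibility. *Journal of Causal Inference*, 8.

Rubin, H., & Wesler, O. (1958). A note on convexity in Euclidean n-space. *Proceedings of the American Mathematical Society*, 9.

Steudel, B., & Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy*, 17. arXiv:1010.5720.

Vilasini, V., & Colbeck, R. (2022). General framework for cyclic and fine-tuned causal models and their compatibility with space-time. *Physical Review A*, 106, 032204.

Wolfe, E., Spekkens, R. W., & Fritz, T. (2019). The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7.

Wysocki, T. The underdeterministic framework. *The British Journal for the Philosophy of Science*.
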